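# Exact nesting of irregular polygons with one extra variable per part

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones's algorithm QP-Nest arranges $N$ freely rotating polygons on a roll by solving a sequence of quadratically constrained programs (QPs) in $4N+1$ variables. Its convergence theorem says that the overlap tends to zero. We show that one more variable per part gives finite termination with no overlap at all. For polygons with $n$ vertices in total, possibly nonconvex and with holes, the overlap-free arrangements are described exactly by $n^{O(1)}$ quadratic constraints in $5N+1$ variables. If its QPs are solved exactly, the resulting algorithm, "Panel-Nest," finds an optimal nest in polynomially many iterations. The earlier exact quadratic models known to us use at least order $N^2$ variables. Our number of extra variables is optimal up to a logarithmic factor: even for unit squares, an exact description by polynomially many inequalities of polynomial degree needs $\Omega(N/\log N)$ of them. We also determine the speed of QP-Nest itself. For fixed parts and exact geometric subroutines, it meets the penetration tolerance $\tau$, or stops on its optimality test, within $O(\tau^{-1/2})$ iterations, and this exponent is sharp. The results are theoretical, and the polynomial bounding the size of our model has high degree.

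**Keywords** Nesting · Nonconvex polygon · Rotation · Quadratic programming · Finite termination · Extended formulation

## 1 Introduction

Anyone who cuts parts from cloth, leather or sheet metal wants to waste as little material as possible. In the standard model, the parts are polygons that may be translated and rotated, the material is a roll of fixed width, and the length used is to be minimized. Keeping the parts on the roll is easy to express. Keeping them apart is not, and packing with rotations is in general as hard as solving systems of polynomial inequalities [1]. Since global solvers branch on variables, it is natural to ask how few variables suffice to forbid overlap. Throughout, $N$ is the number of parts and $n$ is their total number of vertices.

Let us first review the exact approaches. Milenkovic [13] branches on ranges of rotation angles and prunes geometrically. Stoyan, Pankratov and Romanova [17] use phi-functions, which express non-overlap through maxima and minima and so do not directly give a system of polynomial inequalities. Kallrath [10] obtains such a system by placing a line between every two convex pieces, and Peralta, Andretta and Oliveira [15] reduce the number of variables per line. Cherri, Cherri and Soler [6] give a mixed-integer quadratic model. Most recently, Berthold et al. [5] separate convex pieces with Farkas multipliers. The models in [5,6,10,15] all attach variables to pairs of pieces. They therefore have at least order $N^2$ variables, and more when the parts have many convex pieces.

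Jones [9] avoids this growth. His algorithm, QP-Nest, asks only that circles inscribed in different parts be disjoint, and it adds circles wherever overlap appears. Each subproblem is a quadratically constrained program (QP) in $4N+1$ variables, however complicated the parts are. His main result [9, Theorems 1 and 2] is that the penetration of one part into another tends to zero. No rate is stated, but the proof gives $O(\tau^{-2})$ iterations for penetration $\tau$. Wang, Hanselman and Gounaris [18] developed a specialized branch-and-bound method for the circle model. We know of no better iteration bound.

There has thus been a choice between an exact quadratic model with many variables and an approximate one with few. We show that both advantages are available at once. With $5N+1$ variables and polynomially many constraints, non-overlap can be imposed exactly, and convergence in the limit becomes finite termination (Theorem 1). We also show that the worst-case exponent for QP-Nest is $1/2$ (Theorem 2), and that no exact polynomial description of polynomial size and degree has $o(N/\log N)$ extra variables (Theorem 3).

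The idea is to describe the *scrap* instead of the pairs of parts. The scrap that matters can be cut into at most $2N$ pieces, each bordering at most three parts. Each piece can be triangulated in one of polynomially many ways listed in advance, and a single variable can select an item from such a list.

Several ingredients are borrowed. Subdivisions of free space serve as certificates of disjointness in kinetic collision detection [3]. Our way of cutting the scrap is a variant of the junction and corridor decomposition of Kapoor, Maheshwari and Mitchell [11]. The exponent $1/2$ has the same geometric source as in the approximation of convex curves by polygons [7]. Our lower bound combines Bröcker's use of fans of orderings [2] with the critical point method [4]. Critical points have also been counted to bound the size of semidefinite lifts [8].

We begin with a small example on which circles converge slowly. We then construct the new algorithm, analyze the convergence of both algorithms, and prove the lower bound.

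## 2 A simple problem

A *part* is a compact connected region bounded by finitely many pairwise disjoint simple closed polygonal curves, its *boundary cycles*. One cycle is the outer boundary, and the others bound holes. As in [9], the vector $x\in\mathbb R^{4N+1}$ consists of the length $L$ and, for each part $i$, the cosine $c_i$ and sine $s_i$ of its rotation and its translation $(h_i,v_i)$. A vertex $u$ of part $i$ with reference coordinates $(\alpha,\beta)$ is moved to

$$p_u(x)=(c_i\alpha-s_i\beta+h_i,\; s_i\alpha+c_i\beta+v_i).$$

Given the width $W$ and an upper bound $L_0$, we call $x$ a *placement* if

$$c_i^2+s_i^2=1\ \ \forall i,\qquad p_u(x)\in[0,L]\times[0,W]\ \ \forall u,\qquad 0\le L\le L_0. \tag{1}$$

A *nest* is a placement in which the parts have disjoint interiors. The *penetration* of a placement is the largest radius of a disk that is centered in one part and contained in another, or zero if there is no such disk.

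QP-Nest starts with finitely many circles in each part and repeats the following. It minimizes $L$ subject to (1) and to the condition that circles of different parts have disjoint interiors. It stops if a known nest is within $\epsilon$ of the resulting lower bound, or if the solution has penetration at most $\tau$. Otherwise it finds a largest circle lying in the intersection of two parts and adds it to each part containing it. If the circle touches exactly one side of a part, that part's copy is first grown, keeping the point of tangency, until it meets the boundary again.

In analyzing QP-Nest, we assume that these geometric operations are exact. We also assume that the solver returns a valid lower bound and a feasible point whose value is within $\epsilon$ of the QP optimum.

Now take $W=1$, a unit square $Q$, and an equilateral triangle $T$ with side $1/2$ and height $H=\sqrt3/4$. The square fills the width of the roll. The triangle can point at the square and slide along it without changing the length $1+H$, so the circles must guard a long stretch of the square's side.

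**Proposition 1** *Let $\epsilon,\tau\le\delta\le1/20$. On this problem, QP-Nest cannot stop while the square has fewer than $\delta^{-1/2}/23$ circles, however the circles in the two parts are chosen.*

*Proof* Consider first any placement with $L\le1+H-\gamma$, where $\gamma>0$. The square is axis-parallel and spans the roll, so $\gamma\le H$. The horizontal extent of $T$ is at least $H$. Hence the horizontal projections of $Q$ and $T$ share an interval of length at least $\gamma$.

Take a point of $T$ projecting to the midpoint of this interval, and shrink $T$ about it by the factor $\gamma$. The image has diameter $\gamma/2$, so it lies in $T\cap Q$. Its inradius is $\gamma/(4\sqrt3)$. The penetration therefore exceeds $\gamma/7$. In particular, the optimal length is $1+H$.

Next put $\gamma=8\delta<H$ and $Q=[0,1]^2$. Point $T$ to the left with its tip at $(1-\gamma,y)$, where $1/4\le y\le3/4$. These orientations are available with angles in $[0,\pi/2]$ and $[0,2\pi/3]$, so the symmetry-breaking constraints of [9] allow them.

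A circle in $Q$ has radius $R\le1/2$. Its points with abscissa at least $1-\gamma$ are within vertical distance $\sqrt{2R\gamma}\le\sqrt\gamma$ of its center. The points of $T\cap Q$ are within vertical distance $\gamma\le\sqrt\gamma$ of the tip. So each circle meets $T$ only for $y$ in an interval of length $4\sqrt\gamma$.

There are fewer than $\delta^{-1/2}/23<1/(8\sqrt\gamma)$ circles, so some $y$ avoids them all. The QP optimum is then at most $1+H-8\delta$, and the first stopping test fails. The solver returns a placement with $L\le1+H-7\delta$. Its penetration exceeds $\delta$, so the second test fails too. □

## 3 The Panel-Nest algorithm

Surround the roll by the fixed *frame* $[-1,L_0+1]\times[-1,W+1]$, and count its boundary as one more boundary cycle. Orient the frame and the holes counterclockwise and the outer boundaries of the parts clockwise, so that the scrap is always on the left. For any three vertices, including those of the frame, let

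$$\Delta_{uvw}(x)=\det\big(p_v(x)-p_u(x),\;p_w(x)-p_u(x)\big).$$

This is twice a signed area. It has degree at most two in $x$, and at every placement

$$|\Delta_{uvw}(x)|\le M:=(L_0+2)(W+2).$$

The following notions are purely combinatorial.

**Definition 1** An *arc* is a directed path along a boundary cycle that uses no side twice. It may be a single vertex or the whole cycle. A *panel* is a cyclic list of two or three arcs whose vertex sequences, written one after another, form a sequence $u_1,\dots,u_r$ with $r\ge3$. Repeated vertices are allowed. The *links* of the panel are the ordered pairs leading from the last vertex of each arc to the first vertex of the next.

A *filling* of the panel is a triangulation of a convex $r$-gon with corners $1,\dots,r$, recorded as $r-2$ triples $(u_a,u_b,u_c)$ with $a<b<c$. The filling is *valid* at $x$ if $\Delta_{uvw}(x)\ge0$ for each of its triples $(u,v,w)$.

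A panel can have exponentially many fillings, but we need only a few.

**Lemma 1** *There is a catalog of $O(n^{42})$ filled panels with the following property. Whenever a panel has a filling valid at a placement $x$, the catalog contains that panel with a filling valid at $x$. For rational data, the catalog can be computed in polynomial time.*

*Proof* There are $O(n^2)$ arcs and hence $O(n^6)$ panels. A panel involves at most three parts, so its $O(n^3)$ polynomials $\Delta_{uvw}$ depend on at most twelve variables. A family of $s$ polynomials of degree at most two in twelve variables realizes $O(s^{12})$ sign vectors, and for rational coefficients these can be listed in polynomial time [4, Chapters 7 and 13].

Validity of a filling depends only on the sign vector. For each panel and each of its $O(n^{36})$ sign vectors, we record one valid filling if there is one. It can be found by dynamic programming: positions $a,\dots,c$ can be filled exactly when $c=a+1$, or when some $b$ between them has $\Delta_{u_au_bu_c}\ge0$ and both $a,\dots,b$ and $b,\dots,c$ can be filled. □

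We now provide $2N$ *slots*. The *label* of a slot consists of:

- an entry of the catalog, or the word "empty";
- for each link of that entry, an *address*, which is a slot number together with a link number in $\{1,2,3\}$;
- for slot $i\le N$, a further slot number $w_i$.

Each slot has $n^{O(1)}$ possible labels. A labeling of all slots is *consistent* if it obeys three rules.

**(R1)** The address of each link $(u,v)$ names a different link, which equals $(v,u)$ and whose address names the first.

**(R2)** No side occurs twice among the arcs in all the slots.

**(R3)** For each $i\le N$, slot $w_i$ holds a panel containing a side of the outer boundary of part $i$.

Any violation of these rules can be seen from the labels of at most two slots.

Fix $k$ with $1\le k\le N$, and divide the slots into $k$ groups of at most $\lceil2N/k\rceil$ slots each. Number the joint labels of group $j$ from $1$ to $K_j$, so that $K_j\le n^{O(N/k)}$. Say that $(j,a)$ and $(\ell,b)$ *conflict* if giving label $a$ to group $j$ and label $b$ to group $\ell$ violates a rule. We allow $(j,a)=(\ell,b)$, to cover violations within a group. Introduce one real variable $z_j$ per group, and impose

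$$1\le z_j\le K_j,\qquad (z_j-a)(z_j-a-1)\ge0\quad(a=1,\dots,K_j-1), \tag{2}$$

$$(z_j-a)^2+(z_\ell-b)^2\ge1\quad\text{whenever $(j,a)$ and $(\ell,b)$ conflict}, \tag{3}$$

$$\Delta_{uvw}(x)+M(z_j-a)^2\ge0\quad\text{for each triple $(u,v,w)$ in a filling in label $a$ of group $j$}. \tag{4}$$

Constraint (2) makes each $z_j$ an integer, so that $z$ selects a labeling. Constraint (3) says that this labeling is consistent. Constraint (4) says that the selected fillings are valid; for $a\ne z_j$ it holds automatically, by the choice of $M$.

The constraints can be brought in as they are needed, just as QP-Nest brings in circles.

**Algorithm Panel-Nest**

1. Take $k=N$. Start with (1) and the bounds $1\le z_j\le K_j$. Any inscribed-circle constraints may be included as well.
2. Minimize $L$ subject to the current constraints, obtaining $(x,z)$.
3. If $x$ is a nest, stop.
4. Add one or more inequalities from (2)–(4) that $(x,z)$ violates. Go to Step 2.

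## 4 Convergence

Two things could go wrong. Many pairs of parts share no panel, so what keeps them apart? And might the constraints exclude a legitimate nest? The following lemma settles both questions.

**Lemma 2** *A placement $x$ is a nest if and only if some consistent labeling has all its fillings valid at $x$.*

*Proof* Suppose such a labeling is given. We work with formal sums of ordered pairs of vertices, where $[u,v]=-[v,u]$ and $[u,u]=0$. Let $\Gamma$ be the sum of $[u,v]+[v,w]+[w,u]$ over all triples in all slots. Within each filling the diagonals cancel, leaving the arcs and links of the panel. By (R1) the links cancel too. By (R2), $\Gamma$ is a sum of distinct sides.

Since $\Gamma$ is a sum of closed paths, it contains the side entering a vertex exactly when it contains the side leaving it. Thus $\Gamma$ consists of whole boundary cycles. By (R3), these include the outer boundary of every part.

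Place the vertices according to $x$, and take a point $p$ lying on no segment between two vertices. We compute the winding number of $\Gamma$ about $p$ in two ways. Each triple contributes $0$ or $1$, since its signed area is nonnegative. On the other hand, the frame contributes at most $1$, each outer boundary enclosing $p$ contributes $-1$, and each hole containing $p$ contributes at most $1$. Therefore

$$0\le\operatorname{wind}(\Gamma,p)\le1-\#\{\text{parts containing }p\}.$$

Almost every point lies in at most one part, so $x$ is a nest.

Conversely, let $x$ be a nest. To remove contacts, move every side of every part inward by $\eta>0$. For small $\eta$, the shrunken parts have the same combinatorial boundary cycles, lie in the interiors of the original parts, and are pairwise disjoint. Their vertices tend to the original ones as $\eta\to0$.

Remove the interiors of the shrunken parts from the frame. Each remaining component is a polygonal region, and the outer boundary of each part is an inner boundary of exactly one component. Discard the components with no inner boundary. Let $\Omega$ be one of the others, with $q\ge1$ inner boundaries and $\nu$ vertices. The numbers $q$ sum to $N$.

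Triangulate $\Omega$ using its vertices. By Euler's formula there are $\nu+2q-2$ triangles and $\nu+3q-3$ diagonals. A spanning tree of the dual graph therefore omits $q$ diagonals. Cut along these and *mark* both copies of each. The triangles, glued along the tree, form an abstract triangulated polygon. It has $2q$ marked sides, and its other sides are those of $\Omega$, each occurring once.

We claim that a triangulated polygon with $r\ge4$ marked sides has a diagonal with at least two marked sides on either side of it. To see this, extend the dual tree by a leaf for each side. The subtree spanning the marked leaves has maximum degree three, and so has $r-2\ge2$ nodes of degree three. Any edge on the path between two of these nodes gives the required diagonal.

Cut along that diagonal and mark both copies. The two new polygons have $r_1,r_2\ge3$ marked sides, with $r_1+r_2=r+2$. By induction, we end with $r-2$ pieces having three marked sides each. If $q=1$, no further cut is needed. In either case, $\Omega$ yields at most $2q$ pieces with two or three marked sides each.

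Read counterclockwise, each piece is a panel. Its marked sides are the links, the stretches between them are the arcs, and its triangles form a filling. There are at most $2N$ panels in all. Put them in separate slots and let the two copies of each cut address one another. Then (R1) and (R2) hold. Every outer boundary has been used, so the $w_i$ can be chosen to satisfy (R3).

All triples have positive signed area at the shrunken positions. Only finitely many combinatorial outcomes are possible, so one of them occurs along a sequence $\eta\to0$. By continuity its fillings are valid at $x$. Finally, Lemma 1 lets us replace them by valid fillings from the catalog, which does not affect (R1)–(R3). □

We can now state the main result. It involves no tolerance, and its counts do not depend on the angles or side lengths of the parts.

**Theorem 1** *Let $N$ parts have $n$ vertices in total.*

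*(a) For $1\le k\le N$, the system (1)–(4) has $4N+1+k$ variables and $n^{O(N/k)}$ constraints of degree at most two, with an absolute implied constant. A vector $x$ extends to a solution $(x,z)$ if and only if $x$ is a nest.*

*(b) For $k=N$, the system has $5N+1$ variables and $n^{O(1)}$ constraints. For rational data it can be constructed in polynomial time.*

*(c) If a nest exists and the steps are carried out exactly, Panel-Nest stops after $n^{O(1)}$ iterations with a nest of minimum length.*

*Proof* Let $K=\max_jK_j$. There are $O(kK)$ constraints in (2), $O(k^2K^2)$ in (3), and $O(NnK)$ in (4). The solutions of (1)–(4) are precisely the placements together with consistent labelings whose fillings are valid. So (a) follows from Lemma 2, and (b) follows from Lemma 1 by enumerating labels and pairs of labels.

Each QP in Step 2 has a compact feasible set whose projection contains every nest. Its minimum therefore exists and is at most the optimal length. If the minimizer $x$ is a nest, it is optimal. If not, then by (a) the point $(x,z)$ violates an inequality from (2)–(4), necessarily one not yet added. This can happen only $n^{O(1)}$ times. □

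The same argument applies if the solver returns feasible points that are only within $\epsilon$ of optimal. The output is then free of overlap and within $\epsilon$ of the optimal length.

How does QP-Nest compare? Proposition 1 shows that its iteration count must grow as the tolerances shrink. In fact, that example has the worst possible order of growth.

**Theorem 2** *Under the assumptions of Section 2, QP-Nest stops after $O(\tau^{-1/2})$ iterations as $\tau\to0$, with a constant depending only on the parts. On the problem of Section 2, with $\epsilon\le\tau$ and fixed initial circles, it needs $\Omega(\tau^{-1/2})$ iterations.*

The gain over $O(\tau^{-2})$ comes from the location of small overlap circles and from the growth step, which the proof in [9] does not use. A small overlap circle must touch the boundary of both parts. Once grown, a circle of original radius $r$ guards a stretch of length about $\sqrt r$ in the middle of a side. The details are in the Appendix.

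## 5 The number of variables

Could we manage with far fewer extra variables? Call a system of polynomial inequalities

$$g_1(x,z)\ge0,\ \dots,\ g_m(x,z)\ge0,\qquad z\in\mathbb R^k,$$

an *exact model* if its solution set projects onto the set of nests. An equation counts as two inequalities, so binary variables are allowed. If size and degree are unrestricted, one extra variable suffices; compare Motzkin [14]. Otherwise there is a trade-off.

**Theorem 3** *Take $N$ unit squares, $W=3$ and $L_0=3N$. Every exact model with $k$ extra variables and $m$ inequalities of degree at most $D$, where $D\ge2$, satisfies*

$$\big(D^2(m+2)\big)^k\ \ge\ (3/2)^{\lfloor N/2\rfloor}.$$

*In particular, $k=0$ is impossible for $N\ge2$. If $m$ and $D$ are polynomial in $N$, then $k=\Omega(N/\log N)$.*

The reason is that two squares meeting corner to corner can be displaced into three of the four quadrants. With $\mu$ such pairs there are $3^\mu$ permitted sign patterns. We show that one algebraic choice of $z$ serves at most $2^\mu$ of them, and that a short list of choices serves them all.

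We use the transfer principle for real closed fields [4, Chapter 2] and two standard facts about iterated Laurent series fields $\mathbb R((u_1))\cdots((u_d))$.

**(F1)** Every nonzero element is, up to sign, a monomial times a square. Each choice of signs for $u_1,\dots,u_d$ determines exactly one ordering of the field. In it, $|u_j|$ is smaller than every positive element of the preceding field [12, Chapter VIII].

**(F2)** Every finite extension is isomorphic to an iterated Laurent series field over $\mathbb R$ or $\mathbb C$. This follows by induction from the fact that, in characteristic zero, a finite extension of $E((u))$ is isomorphic to $E'((u'))$ with $E'$ finite over $E$ [16, Chapter II].

Recall also that an element smaller than every positive element of an ordered subfield is smaller than every positive element of its real closure.

*Proof of Theorem 3* Let $\mu=\lfloor N/2\rfloor$. Fix $L=L_0$ and keep all squares axis-parallel. For $i\le\mu$, put square $2i-1$ at $[3i-3,3i-2]\times[0,1]$, and put square $2i$ at its translate by $(1+t_{2i-1},1+t_{2i})$. A leftover square goes to $[3\mu,3\mu+1]\times[0,1]$. The $g_j$ become polynomials in $(t,z)$ of degree at most $D$. Whenever all $|t_j|<1/2$,

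$$\exists z\ \forall j:\ g_j(t,z)\ge0\quad\Longleftrightarrow\quad\forall i:\ t_{2i-1}\ge0\ \text{ or }\ t_{2i}\ge0. \tag{5}$$

By transfer, (5) holds over every real closed field containing $\mathbb R$. Call $\sigma\in\{+,-\}^{2\mu}$ *permitted* if no pair $(\sigma_{2i-1},\sigma_{2i})$ equals $(-,-)$.

Let $F$ be the iterated Laurent series field over $\mathbb R$ in the indeterminates

$$t_1,\dots,t_{2\mu},\quad\omega,\quad\xi_0,\dots,\xi_m,\quad y_1,\dots,y_k,$$

in this order, and fix an algebraic closure $\overline F$. Put $E=\mathbb R(t,\omega)$ and $g_0=1-\omega\sum_\ell z_\ell^2$. For $z\in\overline F^{\,k}$, let $A_z$ be the set of sign vectors of $t$ under those orderings of $F(z)$ in which

$$\omega>0,\qquad y_\ell>0\ \ (1\le\ell\le k),\qquad \xi_j>0\ \text{ and }\ g_j(t,z)+\xi_j\ge0\ \ (0\le j\le m). \tag{6}$$

*Step 1: every member of $A_z$ is permitted.* Take an ordering satisfying (6), and let $E^*$ be the real closure of $E$ inside the real closure of $F(z)$. Suppose the sign vector of $t$ is not permitted. By (5), the continuous semialgebraic function $\min_{1\le j\le m}g_j(t,\cdot)$ is negative everywhere over $E^*$. It attains a maximum $-\beta<0$, with $\beta\in E^*$, on the closed ball of squared radius $2/\omega$ about the origin.

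This bound transfers to the real closure of $F(z)$. But (6) puts $z$ in that ball and gives $g_j(t,z)\ge-\xi_j>-\beta$ for all $j\ge1$, a contradiction.

*Step 2: $|A_z|\le2^\mu$.* We may assume that $A_z$ is nonempty. By (F1) and (F2), the orderings of $F(z)$ can be identified with a vector space over $\mathbb F_2$, on which the sign of any nonzero element is an affine function. Each condition in (6) is either vacuous or an affine equation. Hence $A_z$ is an affine subspace of $\mathbb F_2^{2\mu}$.

By Step 1, its projection on each of the $\mu$ pairs of coordinates omits a point. That projection is an affine subspace of $\mathbb F_2^2$, so it has at most two points. Thus $|A_z|\le2^\mu$.

*Step 3: a short list of points $z$.* For each $I\subseteq\{0,\dots,m\}$ with $|I|\le k$, consider the equations

$$z-\sum_{j\in I}\lambda_j\nabla_zg_j(t,z)=y,\qquad -g_j(t,z)=\xi_j\quad(j\in I) \tag{7}$$

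in the unknowns $(z,\lambda)\in\overline F^{\,k+|I|}$. The left sides have degree at most $D$ and coefficients in $E$. The right sides are algebraically independent over $E$.

In characteristic zero, the derivations $\partial/\partial y_\ell$ and $\partial/\partial\xi_j$ of $E(y,\xi)$ extend to $\overline F$. Applying them to (7) at a solution exhibits an inverse of the Jacobian matrix of the left sides. So every solution is nonsingular, and by Bézout's theorem there are at most $D^{2k}$ solutions. There are at most $(m+2)^k$ sets $I$. The set $Z$ of all $z$ that occur therefore has

$$|Z|\le\big(D^2(m+2)\big)^k.$$

*Step 4: every permitted $\sigma$ lies in some $A_z$ with $z\in Z$.* Order $F$ so that $t$ has signs $\sigma$ and the other indeterminates are positive. Take a real closure $F^*\subset\overline F$. By (5), some point over the real closure of $\mathbb R(t)$ satisfies $g_1,\dots,g_m\ge0$. It also satisfies $g_0\ge0$, because $\omega$ is infinitesimal over that field.

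Thus the set defined over $F^*$ by $g_j+\xi_j\ge0$ for $0\le j\le m$ is nonempty, closed and bounded. Let $z$ be a point of it nearest to $y$. Then $\sigma\in A_z$.

Let $I$ index the constraints active at $z$. For $i,j\in I$, applying $\partial/\partial\xi_i$ to $g_j(t,z)=-\xi_j$ gives

$$\nabla_zg_j\cdot\partial z/\partial\xi_i=-\delta_{ij}.$$

The active gradients are therefore independent, and $|I|\le k$. The Lagrange multiplier rule, valid over $F^*$ by transfer, now gives a solution of (7). Hence $z\in Z$.

Steps 2–4 give $3^\mu\le2^\mu\big(D^2(m+2)\big)^k$. □

## 6 Discussion

Finite termination with few variables rests on two observations:

- Nonnegative areas in the scrap force all the parts to be disjoint, including pairs that are never compared.
- The scrap that matters splits into linearly many pieces, each depending on at most twelve variables and therefore needing only polynomially many triangulations.

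Because Theorem 1(a) describes the whole set of nests, other objectives and side constraints can be added freely. For example, rotations can be restricted, and defects can be modeled as parts held in place, as in [9].

Taking $k=\lceil\delta N\rceil$ shows that, for any fixed $0<\delta\le1$, a quadratic model of polynomial size needs at most $(4+\delta)N+2$ variables. For unit squares, Theorems 1 and 3 place the least size of a quadratic model with $k\le N$ extra variables between $2^{\Omega(N/k)}$ and $N^{O(N/k)}$. We do not know how to close this logarithmic gap in the exponent. Theorem 3 concerns descriptions of all nests, and it does not prevent a relaxation from being tight for one particular objective.

Finally, we have counted variables, constraints and iterations, not seconds. Each iteration still solves a nonconvex QP. The catalog of Lemma 1 is far too large for practical use as it stands, and we report no experiments. Finding a much smaller catalog is the natural next problem.

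## Appendix

### Proof of Theorem 2

Each iteration adds at most one circle to the square, so the lower bound follows from Proposition 1 with $\delta=\tau$. For the upper bound we need three elementary properties of polygons.

**Lemma 3** *There are constants $0<\kappa<1$, $r_0>0$ and $b\ge1$, depending only on the parts, such that the following hold for every part $P$.*

*(a) If $p\in P$ and $0<r\le r_0$, then $P$ contains a disk of radius $\kappa r$ lying within distance $r$ of $p$.*

*(b) Let $q$ lie on a side, at distance $t>0$ from the nearer endpoint. The disk of radius $\kappa t$ tangent to the side at $q$ from within lies in $P$.*

*(c) Suppose a disk in $P$ with center $p$ and radius $0<\rho<r_0$ touches the boundary. Then $p$ is not a local maximizer of the distance to the boundary. Moreover, either the disk touches exactly one side, or $p$ is within $b\rho$ of a vertex.*

*Proof* Triangulate each part using its vertices. Let $\kappa$ be the least ratio of inradius to diameter among the triangles, and take $r_0$ smaller than all their diameters.

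For (a), shrink a triangle containing $p$ about $p$ until its diameter is $r$. Its inradius is then at least $\kappa r$.

For (b), take the triangle on the given side, and let its incircle touch that side at $q_0$. The point $q$ lies between $q_0$ and an endpoint $v$. Shrinking the incircle about $v$ until it touches at $q$ gives a disk in $P$ of radius at least $\kappa t$.

For (c), decrease $r_0$ so that a disk of radius less than $r_0$ meets at most two sides, and meets two only if they are adjacent. This is possible by compactness. Suppose our disk touches two sides with common vertex $v$. If it touches at $v$, this is its only contact and $|p-v|=\rho$. Otherwise it is tangent to both sides at interior points. The sides then make an angle $0<\varphi<\pi$, and $|p-v|=\rho/\sin(\varphi/2)$. This determines $b$.

In every case there are at most two contact points, and they are not antipodal. A small motion of $p$ can therefore increase its distance to every touched side, and hence its distance to the boundary. □

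Let $\tau\le r_0$, and consider an iteration that does not stop. It selects a circle $C$, with center $p$ and radius $\rho$, in the intersection of two parts. The penetration exceeds $\tau$, so Lemma 3(a) gives $\rho\ge\kappa\tau$.

The existing circles of one part do not overlap those of the other. Hence at least one of the two parts has no existing circle with $p$ in its interior. Call it $B$, call the other $A$, and *charge* the iteration to $B$. We regard $p$ as a point of $B$ in its reference position.

The circle added to $B$ contains $C$. Consequently, two iterations charged to the same part, both with radius at least $r$, have centers at least $r$ apart. By an area count, only $O(1)$ iterations have $\rho\ge r_0$.

If $\rho<r_0$, then $C$ touches the boundary of $B$. Suppose not. If $C$ also misses the boundary of $A$, it can be enlarged in place. If it touches the boundary of $A$, Lemma 3(c) lets us move it slightly and then enlarge it within both parts. Either way, $C$ was not largest.

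Now fix $r<r_0$, and count the iterations with $r\le\rho<\min(2r,r_0)$. The centers charged to each part are $r$-separated. So only $O(1)$ of them lie within $(2b+2/\kappa)r$ of a vertex of that part.

In each remaining iteration, $C$ touches exactly one side $e$ of $B$. The contact point is at distance $t\ge2r/\kappa$ from the nearer endpoint. The circle is therefore grown, and by Lemma 3(b) its final radius satisfies

$$R\ge\kappa t\ge2r.$$

Consider a later iteration of this kind, charged to the same part and touching the same half of $e$, with parameters $t'$ and $\rho'$. Its center is not interior to the grown circle, so $(t-t')^2+(R-\rho')^2\ge R^2$. Since $r\le\rho'<2r\le R$, this gives

$$(t-t')^2\ge\rho'(2R-\rho')\ge rR\ge\kappa rt.$$

If $t'\le4t$, then

$$\big|\sqrt t-\sqrt{t'}\big|=\frac{|t-t'|}{\sqrt t+\sqrt{t'}}\ge\frac{\sqrt{\kappa r}}3.$$

If $t'>4t$, the same bound follows from $\sqrt{t'}-\sqrt t>\sqrt t\ge\sqrt{2r/\kappa}$. The numbers $\sqrt t$ lie in $[0,\sqrt{|e|/2}]$, where $|e|$ is the length of $e$. Each half of $e$ therefore receives at most $1+3\sqrt{|e|/(2\kappa r)}$ such iterations.

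Summing over all sides, there are $O(r^{-1/2})$ iterations in this range of radii. Taking $r=2^j\kappa\tau$ for $j=0,1,2,\dots$ bounds the total by

$$O(1)+\sum_{j\ge0}O\big((2^j\kappa\tau)^{-1/2}\big)=O(\tau^{-1/2}).\qquad\square$$

## References

1. Abrahamsen, M., Miltzow, T., Seiferth, N.: Framework for ∃ℝ-completeness of two-dimensional packing problems. TheoretiCS **3** (2024)
2. Andradas, C., Bröcker, L., Ruiz, J.M.: Constructible Sets in Real Geometry. Springer, Berlin (1996)
3. Basch, J., Erickson, J., Guibas, L.J., Hershberger, J., Zhang, L.: Kinetic collision detection between two simple polygons. Comput. Geom. **27**(3), 211–235 (2004)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Berthold, T., Kamp, D., Mexi, G., Pokutta, S., Pólik, I.: Out-of-the-box global optimization for packing problems: new models and improved solutions. arXiv:2605.04850 (2026)
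6. Cherri, L.H., Cherri, A.C., Soler, E.M.: Mixed integer quadratically-constrained programming model to solve the irregular strip packing problem with continuous rotations. J. Glob. Optim. **72**, 89–107 (2018)
7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
8. Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. arXiv:1705.06996 (2017)
9. Jones, D.R.: A fully general, exact algorithm for nesting irregular shapes. J. Glob. Optim. **59**, 367–404 (2014)
10. Kallrath, J.: Cutting circles and polygons from area-minimizing rectangles. J. Glob. Optim. **43**, 299–328 (2009)
11. Kapoor, S., Maheshwari, S.N., Mitchell, J.S.B.: An efficient algorithm for Euclidean shortest paths among polygonal obstacles in the plane. Discrete Comput. Geom. **18**, 377–383 (1997)
12. Lam, T.Y.: Introduction to Quadratic Forms over Fields. American Mathematical Society, Providence (2005)
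13. Milenkovic, V.: Rotational polygon containment and minimum enclosure using only robust 2D constructions. Comput. Geom. **13**, 3–19 (1999)
14. Motzkin, T.S.: The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension. In: Inequalities II, pp. 251–254. Academic Press, New York (1970)
15. Peralta, J., Andretta, M., Oliveira, J.F.: Solving irregular strip packing problems with free rotations using separation lines. arXiv:1707.07177 (2017)
16. Serre, J.-P.: Local Fields. Springer, New York (1979)
17. Stoyan, Y., Pankratov, A., Romanova, T.: Cutting and packing problems for irregular objects with continuous rotations: mathematical modelling and non-linear optimization. J. Oper. Res. Soc. **67**(5), 786–800 (2016)
18. Wang, A., Hanselman, C.L., Gounaris, C.E.: A customized branch-and-bound approach for irregular shape nesting. J. Glob. Optim. **71**, 935–955 (2018)
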